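# Exact dating of rough structural breaks in functional time series by interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fully functional break analysis compares the sample means on the two sides of a candidate date. This paper compares the affine hulls of the two subsamples instead. The resulting estimator involves no dimension, ridge parameter, bandwidth or covariance estimate. It is first studied for Gaussian errors with summable correlations whose joint covariance is comparable to that of independent curves with a regular, at most polynomial, eigenvalue decay. An interior break is then dated exactly, with probability tending to one, whenever a regularized Mahalanobis norm of the break diverges. This covers every fixed break outside the Cameron–Martin space, and no estimator can date the remaining fixed breaks exactly. It also covers sufficiently rough breaks of size $o(n^{-1/2})$, against which the fully functional test has trivial power. Versions are proved for non-Gaussian errors, at every interior date under exchangeability and, with a logarithmic loss, at most dates otherwise. Under a stronger signal condition, the same distances rank up to $n/3$ linearly independent breaks above all other dates, even for random walk or long memory errors.

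**Keywords:** Cameron–Martin space; Change-point analysis; Functional time series; Minimum norm interpolation; Structural breaks

**MSC 2020:** Primary: 62R10, 62M10; Secondary: 62C20, 60B20

## 1 Introduction

This paper asks when the date of a mean break in a functional time series can be recovered without error, and whether the covariance structure has to be estimated or regularized to do so.

The first procedures for functional breaks, due to Berkes et al. (2009), Aue et al. (2009) and Aston and Kirch (2012), work with a few principal component scores. Aue et al. (2018) removed this step by taking the norm of the CUSUM process of the curves. They showed that the dating error converges in distribution for a fixed break $\delta$, and that it is of order $\|\delta\|^{-2}$ for a shrinking break with $n\|\delta\|^2\to\infty$. They also observed that breaks are easier to date in directions of small variance. The norm of the CUSUM process, however, gives such directions no extra weight. The tests of Kirch et al. (2026) and Zhao and Feng (2026) do so through a regularized inverse of an estimated covariance. Related fully functional methodology is found in Kutta et al. (2025) and in Boniece et al. (2023), who note that the date is recovered exactly when the break size diverges.

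The aim here is to show that exact dating of small breaks needs neither dimension reduction nor regularization. The distance between the two sample means is replaced by the distance between the affine hulls of the two subsamples. In a fixed finite dimension this is useless, because the hulls eventually intersect. For infinite-dimensional curves that satisfy the nondegeneracy and eigenvalue conditions of Assumption 2.1, the following is proved in terms of a signal strength $I_n(\delta)$ defined in (2.2).

- For short memory Gaussian errors, stationary or not, an interior break is dated exactly if $I_n(\delta)\to\infty$. Smooth trends in the mean are allowed.
- For fixed breaks no estimator can relax this condition. For shrinking breaks and polynomially decaying eigenvalues, no estimator based on the inner products of the curves can relax it throughout the model.
- For non-Gaussian errors the same condition suffices under exchangeability. Otherwise $I_n(\delta)\ge\log^5n$ suffices for most dates, even after adding a dependent process that has only $p>2$ moments.
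- If the signal strength exceeds a multiple of $n$, weak dependence is not needed, and many linearly independent breaks can be located without any spacing condition.

Closest to the present work are results on classification and regression. The distance between affine hulls is the maximal data piling distance of Ahn and Marron (2010), which Ahn et al. (2012) used for clustering. The role of the Cameron–Martin space in perfect classification of curves was identified by Delaigle and Hall (2012) and Berrendero et al. (2018). That a long spectral tail makes interpolation behave like ridge regression is known from Bartlett et al. (2020) and Tsigler and Bartlett (2023); see also Hinrichs et al. (2021). Lemma A.1 adapts this idea to dependent curves.

Bounds of that type are accurate up to constant factors. Exact dating requires more, since the criterion at neighboring dates has to be compared within a relative margin of order $I_n(\delta)/n$. The main new step is to show that the interpolation weights do not accumulate next to the break (Lemmas A.3 and A.4).

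Section 2 states the main results and Section 3 concludes. Proofs are given in Section A, and two technical lemmas in Section B.

## 2 Main results

Let $H$ be a separable Hilbert space, such as $L^2[0,1]$. The observations follow the model

$$X_i=\mu+\eta_i+\delta\,\mathbb 1\{i>k^*\}+\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$

where $\theta n\le k^*\le(1-\theta)n$ for a fixed $\theta\in(0,1/2)$. The $\eta_i$ are nuisance terms, and setting them to zero gives the usual single break model. The break, the nuisance terms and the law of the errors may depend on $n$.

**Assumption 2.1.** *There are a constant $K\ge1$ and a covariance operator $C$, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\phi_j$, neither depending on $n$, such that*

*(a) $\varepsilon_i=\sum_{l\ge1}z_l\psi_{il}$, where the $\psi_{il}\in H$ are deterministic and the $z_l$ are independent with mean zero, variance one and $\mathbb E[\exp(z_l^2/K)]\le2$;*

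*(b) the tail sums $\tau_r=\sum_{j>r}\lambda_j$ satisfy $0<\tau_r\le K\tau_{2r}<\infty$ for $r\ge1$;*

*(c) with $\|x\|_C^2=\langle x,Cx\rangle$, for all $x_1,\dots,x_n\in H$,*

$$\sum_{i=1}^n\|x_i\|_C^2\le\operatorname{Var}\Big(\sum_{i=1}^n\langle x_i,\varepsilon_i\rangle\Big)\le K\sum_{i=1}^n\|x_i\|_C^2 .$$

Part (a) holds for every centered Gaussian sequence. Part (b) holds if $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, and it excludes exponential decay. Part (c) holds for independent curves with covariance $C$. It also holds for stationary autoregressions $\varepsilon_i=\Psi\varepsilon_{i-1}+\zeta_i$ whose innovation covariance satisfies $\Psi C_\zeta^{1/2}=C_\zeta^{1/2}\Psi_0$ with $\|\Psi_0\|<1$, taking $C=C_\zeta/4$. Stationarity is not assumed in general.

For $1\le k<n$, define

$$d_k=\operatorname{dist}\big(\operatorname{aff}\{X_1,\dots,X_k\},\operatorname{aff}\{X_{k+1},\dots,X_n\}\big),\qquad W_k=\frac{k(n-k)}n\,d_k^2,$$

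where aff denotes the affine hull. The detector and the break date estimator are

$$\Lambda_n=\frac{\max_kW_k}{\min_kW_k},\qquad \hat k_n=\min\Big\{k\colon W_k=\max_{k'}W_{k'}\Big\}.$$

Equivalently, $d_k$ is the distance of the increment $X_{k+1}-X_k$ from the span of all other increments. The numbers $d_k^{-2}$ are therefore the diagonal of the inverse Gram matrix of the increments, and one matrix inversion yields all of them.

The signal strength of $f\in H$ is

$$I_n(f)=\langle f,(C+\gamma_n)^{-1}f\rangle,\qquad\gamma_n=\tau_n/n. \tag{2.2}$$

It enters the theory only, not the procedure. As $n\to\infty$, $I_n(f)$ increases to $\|C^{-1/2}f\|^2$ if $f$ lies in the Cameron–Martin space $H_C=C^{1/2}H$, and to infinity otherwise.

The nuisance terms are called a *smooth drift* if they are deterministic and $\max_iI_n(\eta_i)\le K$. Any sequence bounded in $H_C$ qualifies for $K$ large enough, however it varies in time.

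### 2.1 Properties of the detector

**Theorem 2.1.** *Let model (2.1) hold with a smooth drift, and let Assumption 2.1 be satisfied. There are $c_1,c_2>0$, depending only on $K$ and $\theta$, such that*

$$c_2\big(1+I_n(\delta)\big)\le\Lambda_n\le c_1\big(1+I_n(\delta)\big)$$

*with probability at least $1-c_1e^{-c_2n}$. The case $\delta=0$ is included.*

Consider the test that rejects $\delta=0$ when $\Lambda_n>t_n$, where $t_n\to\infty$. Its size is exponentially small, and so is its type II error when $I_n(\delta)/t_n\to\infty$. No long-run covariance is estimated. The theorem also shows that the quantity governing the results below can be read off the data up to constants.

### 2.2 Properties of the break date estimator

**Assumption 2.2.** *The $z_l$ are standard normal, and there is a summable sequence $(\omega_l)$, not depending on $n$, such that for all $i,j$ and all $x,x'\in H$,*

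$$|\operatorname{Cov}(\langle x,\varepsilon_i\rangle,\langle x',\varepsilon_j\rangle)|\le\omega_{|i-j|}\|x\|_C\|x'\|_C .$$

Gaussian versions of the autoregressions above satisfy this condition with geometric $\omega_l$. The following is the main result.

**Theorem 2.2.** *Let model (2.1) hold with a smooth drift, and let Assumptions 2.1 and 2.2 be satisfied. There are $c_0,c_1,c_2>0$, depending only on $K$, $\theta$ and $(\omega_l)$, such that $I_n(\delta)\ge c_0$ implies*

$$P\big(|\hat k_n-k^*|\ge\ell\big)\le c_1\exp\big(-c_2\min\{\ell I_n(\delta),n\}\big),\qquad\ell\ge1 .$$

*In particular, $P(\hat k_n=k^*)\to1$ if $I_n(\delta)\to\infty$.*

The next theorem shows that the last condition is the right one. Write $P_k$ for the law of the data when $k^*=k$.

**Theorem 2.3.** *(a) Under the conditions of Theorem 2.2, if $\delta\in H_C$, then every estimator $\tilde k_n$ satisfies*

$$P_k(\tilde k_n\ne k)+P_{k+1}(\tilde k_n\ne k+1)\ge2\Phi\big(-\|C^{-1/2}\delta\|/2\big), \tag{2.3}$$

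*where $\Phi$ is the standard normal distribution function.*

*(b) Let $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$. There is a law of independent, identically distributed Gaussian errors, satisfying Assumptions 2.1 and 2.2 with this $C$, for which the following holds. If $\mu=\eta_i=0$, $\sup_nI_n(\delta_n)<\infty$ and $\tilde k_n$ is a function of $(\langle X_i,X_j\rangle)_{i,j\le n}$, then the left-hand side of (2.3) has a positive lower limit along any sequence $k=k_n$.*

Part (b) covers the fully functional estimator, estimators based on any number of sample principal components, and ridge versions built from sample covariances.

**Corollary 2.1.** *Under the conditions of Theorem 2.2, let $\delta$ be fixed. An estimator that equals $k^*$ with probability tending to one, uniformly in $k^*$, exists if and only if $\delta\notin H_C$. In that case $\hat k_n$ is such an estimator.*

For an illustration, take independent Gaussian errors with $\lambda_j\asymp j^{-\alpha}$. Let $\delta=a_n\sum_jf_j\phi_j$ with $f_j^2\asymp j^{-\beta}$ and $1<\beta<\alpha+1$. Then

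$$I_n(\delta)\asymp a_n^2\,n^{1+\alpha-\beta}.$$

If $\beta<\alpha$, the break is rougher than the curves, and exact dating extends to sizes $a_n=o(n^{-1/2})$. At these sizes the fully functional detector has the same limit as under the null hypothesis.

If the errors are independent Brownian motions and $\delta=a_n\mathbb 1_{[t_0,1]}$ with $0<t_0<1$, then $I_n(\delta)\asymp na_n^2$. When $a_n\to0$ and $na_n^2\to\infty$, the error of the fully functional estimator is of order $a_n^{-2}$ by Theorem 2.4 of Aue et al. (2018). The error of $\hat k_n$ is zero with probability tending to one.

### 2.3 Non-Gaussian errors

**Theorem 2.4.** *Let model (2.1) and Assumption 2.1 hold.*

*(a) If the errors are exchangeable and all $\eta_i=0$, then*

$$P(\hat k_n\ne k^*)\le c_1/I_n(\delta)+c_1e^{-c_2n},$$

*with $c_1,c_2>0$ depending only on $K$ and $\theta$.*

*(b) Let $(\eta_i)$ be a random sequence independent of $(z_l)$. Suppose that, for some $p>2$, all $x\in H$ and all integer intervals $J$,*

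$$\Big(\mathbb E\Big|\sum_{i\in J}\langle x,\eta_i\rangle\Big|^p\Big)^{2/p}\le K\,\#J\,\|x\|_C^2. \tag{2.4}$$

*If $I_n(\delta)\ge\log^5n$, then*

$$\frac1n\sum_{\theta n\le k\le(1-\theta)n}P_k(\hat k_n\ne k)\to0\qquad(n\to\infty).$$

In part (b) the total error $\varepsilon_i+\eta_i$ may be nonlinear, nonstationary and heavy tailed, and no mixing condition is imposed. The proof rests on a deterministic bound for the number of dates at which the estimator fails.

### 2.4 Many breaks and strong dependence

Let $A$ be any invertible $n\times n$ matrix and let $\mathcal B\subset\{1,\dots,n-1\}$. Consider the model

$$X_i=\mu+\sum_{k\in\mathcal B}\delta_k\mathbb 1\{i>k\}+\sum_{j=1}^nA_{ij}\varepsilon_j, \tag{2.5}$$

and set

$$\varsigma^2=\max_k\sum_j(A_{k+1,j}-A_{kj})^2,\qquad I_n^{\mathcal B}=\min_{k\in\mathcal B}\ \min_{(t_j)}I_n\Big(\delta_k-\sum_{j\in\mathcal B\setminus\{k\}}t_j\delta_j\Big).$$

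Random walk errors have $\varsigma=1$. Gaussian errors with cross-covariances $\rho_{ij}C$, for any nonsingular correlation matrix $(\rho_{ij})$, have $\varsigma\le2$. Long memory of any strength is thus included.

**Theorem 2.5.** *Let model (2.5) hold with $1\le\#\mathcal B\le n/3$, and let Assumption 2.1 be satisfied. There are $c_1,c_2>0$, depending only on $K$, such that, with probability at least $1-c_1e^{-c_2n}$,*

$$\max_{k\notin\mathcal B}d_k^2\le c_1\varsigma^2n\gamma_n\qquad\text{and}\qquad\min_{k\in\mathcal B}d_k^2\ge c_2\gamma_nI_n^{\mathcal B}.$$

*On this event, if $I_n^{\mathcal B}>(c_1/c_2)\varsigma^2n$, the $\#\mathcal B$ largest of the $d_k$ occur exactly at the break dates.*

The breaks may be adjacent or lie at the ends of the sample. They must be linearly independent, so a break that is later reversed is not covered.

## 3 Conclusions

The directions of small variance, which dimension reduction discards, supply the regularization that exact dating requires. For the short memory Gaussian models considered here, this dates exactly every fixed break that any method can date exactly.

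The method has limits. The data must be resolved in many dimensions, since the affine hulls generally intersect after smoothing on fewer than $n-1$ basis functions. Exponentially decaying eigenvalues are not treated, and the constants have not been optimized. No dating guarantee is claimed when $I_n(\delta)<c_0$. Small smooth breaks therefore remain the domain of CUSUM methods, and Theorem 2.1 indicates which regime a sample belongs to.

## A Proofs

Throughout, $n$ is large, as the finite-sample bounds are trivial otherwise. The notation $a\lesssim b$ means $a\le cb$ with $c$ depending only on $K$ and, where they are assumed, on $\theta$, $(\omega_l)$ and $p$. An event has *high probability* if its probability is at least $1-c_1e^{-c_2n}$ for such constants. This property survives intersections of up to $n^2$ events.

The norm of $\mathbb R^n$ and of $\ell^2$ is $|\cdot|$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$. Write $\gamma=\gamma_n$, $I=I_n(\delta)$ and

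$$\|f\|_-^2=I_n(f),\qquad\|x\|_+^2=\|x\|_C^2+\gamma\|x\|^2 .$$

Then $|\langle x,f\rangle|\le\|x\|_+\|f\|_-$ and $\|f\|_-\le\|f\|/\sqrt\gamma$. Define operators from $\mathbb R^n$ to $H$ by

$$Zb=\sum_ib_i\varepsilon_i,\qquad Mb=\sum_ib_i\eta_i,\qquad E=Z+M .$$

Assumption 2.1(b) and the inequality $\lambda_{2r}\le\tau_r/r$ give, for each fixed $s>0$,

$$\tau_{\lfloor sn\rfloor}\asymp n\gamma,\qquad\lambda_{\lfloor sn\rfloor}\lesssim\gamma,\qquad\sum_j\frac{\lambda_j}{\lambda_j+\gamma}\le2n. \tag{A.1}$$

Assumption 2.1(c) gives

$$|b|^2\|x\|_C^2\le\operatorname{Var}\langle x,Zb\rangle\le K|b|^2\|x\|_C^2. \tag{A.2}$$

### A.1 The span of the errors

**Lemma A.1.** *Let Assumption 2.1 hold, let the $\eta_i$ be deterministic, and put $B=1+n^{-2}\sum_i\|\eta_i\|_-^2$. Fix subspaces $F\subset H$ and $V\subset\mathbb R^n$ with $\dim F\le n$ and $\dim V\ge n/2$. There is a function $\chi=\chi(z)\in[0,1]$, equal to one with high probability, such that*

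$$|\chi(z+z')-\chi(z)|\lesssim|z'|/\sqrt n,\qquad z'\in\ell^2 .$$

*On $\{\chi>0\}$, the following hold for all $b\in\mathbb R^n$ and $x,f\in H$:*

$$\|Zb\|_-\lesssim\sqrt n\,|b|, \tag{A.3}$$

$$\operatorname{dist}(Eb,F)\gtrsim\sqrt{n\gamma}\,|b|, \tag{A.4}$$

$$\|x\|_+\lesssim n^{-1/2}|\Pi_VE^*x|+\sqrt{B\gamma}\,\|x\|, \tag{A.5}$$

$$\operatorname{dist}(f,EV)\lesssim\sqrt{B\gamma}\,\|f\|_- . \tag{A.6}$$

*If the drift is smooth, then $B\lesssim1$ and, on the same event,*

$$\|Eb\|_-\lesssim\sqrt n\,|b|,\qquad\|f+Eb\|\gtrsim\sqrt\gamma\,\|f\|_-\quad\text{for }f\in F. \tag{A.7}$$

*Proof.* Lemma B.1 is applied to three families of linear maps of $z$. Their operator and Hilbert–Schmidt norms are read off from (A.2).

First take $z\mapsto(C+\gamma)^{-1/2}Zb$. By (A.1), one may use $\kappa^2=K$ and $s^2=2n$. Hence, with high probability,

$$g_1:=\max_{|b|=1}\|Zb\|_-\lesssim\sqrt n .$$

Next, let $q$ be a large fixed multiple of $n$. Let $\Pi$ project onto the orthogonal complement of $F+M\mathbb R^n+\operatorname{span}(\phi_1,\dots,\phi_{2q})$, a space of dimension at most $4q$. For $z\mapsto\Pi Zb$ one may use

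$$s^2=\operatorname{tr}(\Pi C\Pi)\ge\tau_{4q}\ge\tau_q/K^2,\qquad\kappa^2=K\lambda_{2q}\le K\tau_q/q\le K\gamma .$$

Since $s^2/\kappa^2\ge q/K^3$, the lower bound of Lemma B.1 applies. With high probability,

$$g_2:=\gamma^{-1/2}\min_{|b|=1}\|\Pi Zb\|\gtrsim\sqrt n .$$

Finally, let $r\le n/8$ be a small fixed fraction of $n$, and let $\Pi_r$ project onto $\operatorname{span}(\phi_1,\dots,\phi_r)$. Let $V'$ consist of those $b\in V$ that satisfy $\Pi_rMb=0$ and are orthogonal to the $r$ leading right singular vectors of $(\mathrm{Id}-\Pi_r)M$. Then $\dim V'\ge n/4$. Consider $z\mapsto\Pi_{V'}Z^*x$, with $x$ ranging over $\Pi_rH$ normed by $\|\cdot\|_C$. Here $s^2=\dim V'$ and $\kappa^2=K$. With high probability,

$$g_3:=\min\big\{|\Pi_{V'}Z^*x|\colon x\in\Pi_rH,\ \|x\|_C=1\big\}\gtrsim\sqrt n .$$

Each $g_j$ changes by at most $\sqrt K|z'|$ when $z'$ is added to $z$. Let $\chi$ be a product of three piecewise linear functions of $g_j/\sqrt n$. Each factor equals one where the bound just obtained holds, and vanishes where that bound fails by a factor of two. Then $\chi$ has the stated properties, and (A.3) and (A.4) hold on $\{\chi>0\}$.

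By (A.1), $\|(\mathrm{Id}-\Pi_r)f\|^2\lesssim\gamma\|f\|_-^2$. The choice of $V'$ therefore gives

$$\|(\mathrm{Id}-\Pi_r)E\Pi_{V'}\|\le\|(\mathrm{Id}-\Pi_r)Z\|+r^{-1/2}\|(\mathrm{Id}-\Pi_r)M\|_{\rm HS}\lesssim\sqrt{Bn\gamma}.$$

Since $\Pi_{V'}M^*\Pi_r=0$, it follows that

$$\sqrt n\,\|\Pi_rx\|_C\lesssim|\Pi_{V'}E^*\Pi_rx|\lesssim|\Pi_VE^*x|+\sqrt{Bn\gamma}\,\|x\| .$$

Together with $\|x\|_+^2\le\|\Pi_rx\|_C^2+(\lambda_{r+1}+\gamma)\|x\|^2$, this proves (A.5).

If $x$ is the component of $f$ orthogonal to $EV$, then $\Pi_VE^*x=0$ and $\|x\|^2=\langle x,f\rangle\le\|x\|_+\|f\|_-$. Thus (A.5) implies (A.6).

For a smooth drift, $\|Mb\|_-\le\sqrt{Kn}\,|b|$, which gives the first part of (A.7). For $f\in F$, (A.4) then yields

$$\|f\|_-\le\|f+Eb\|_-+\|Eb\|_-\lesssim\gamma^{-1/2}\|f+Eb\|+\sqrt n\,|b|\lesssim\gamma^{-1/2}\|f+Eb\|.\qquad\square$$

### A.2 A criterion for exact dating and the proof of Theorem 2.1

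Let $\mathbf 1$ be the vector of ones, and let $y_k$ be the indicator of $\{i>k\}$ minus its mean. Then $|y_k|^2=k(n-k)/n$. With $y=y_{k^*}$,

$$d_k=\min\big\{\|\langle y,b\rangle\delta+Eb\|\colon b\perp\mathbf 1,\ \langle y_k,b\rangle=1\big\},\qquad W_k=|y_k|^2d_k^2. \tag{A.8}$$

Let $b^*$ be the minimizer for $k=k^*$, taken of least norm if there are several, and let $\xi=\delta+Eb^*$. Set

$$V=\{\mathbf 1,y\}^\perp,\qquad V_k=\{\mathbf 1,y,y_k\}^\perp .$$

Then $\|\xi\|=d_{k^*}$ and $\xi\perp EV$. Define $v_k=\Pi_Vy_k$ for $k\ne k^*$, put $v_{k^*}=y$, and let

$$U=\max_{1\le k<n}\frac{\operatorname{dist}^2(Ev_k,EV_k)}{|v_k|^2}.$$

For $k\ne k^*$, let $J_k=\{i\colon\min(k,k^*)<i\le\max(k,k^*)\}$. Write $\operatorname{av}_k(b)$ for the average of the entries of $b$ over $J_k$.

**Lemma A.2.** *Suppose that $Eb\notin\operatorname{span}(\delta)$ for all $b\ne0$, and let $k\ne k^*$. Then $d_k^2\le U/|v_k|^2$. Moreover, $W_k\ge W_{k^*}$ implies*

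$$d_{k^*}^2/U\le3|y|^{-2}+2|\operatorname{av}_k(b^*)|. \tag{A.9}$$

*Proof.* Every $b\perp\mathbf 1$ has the form $tb^*+a$ with $a\in V$, and then

$$\|\langle y,b\rangle\delta+Eb\|^2=t^2d_{k^*}^2+\|Ea\|^2 .$$

Maximizing the ratio of $\langle y_k,b\rangle^2$ to this quantity gives

$$\frac1{d_k^2}=\frac{\langle y_k,b^*\rangle^2}{d_{k^*}^2}+\max_{0\ne a\in V}\frac{\langle y_k,a\rangle^2}{\|Ea\|^2}\ge\frac{\langle y_k,b^*\rangle^2}{d_{k^*}^2}+\frac{|v_k|^2}U,$$

where $a\in v_k+V_k$ was used in the last step. This proves the first claim.

Write $y_k=\rho_ky+v_k$. Direct calculation gives $\rho_k=k/k^*$ for $k<k^*$ and $\rho_k=(n-k)/(n-k^*)$ for $k>k^*$. In both cases $|v_k|^2=\rho_k|k-k^*|$.

The vector $h=b^*-y/|y|^2$ lies in $V$, so it sums to zero on each side of $k^*$. Hence $\langle y_k,b^*\rangle=\rho_k\pm|k-k^*|\operatorname{av}_k(h)$, and

$$\langle y_k,b^*\rangle^2\ge\rho_k^2-2|v_k|^2|\operatorname{av}_k(h)| .$$

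Since $|y_k|^2=\rho_k^2|y|^2+|v_k|^2$, it follows that

$$\frac{d_{k^*}^2}{d_k^2}-\frac{|y_k|^2}{|y|^2}\ge|v_k|^2\Big(\frac{d_{k^*}^2}U-\frac1{|y|^2}-2|\operatorname{av}_k(h)|\Big).$$

The left-hand side is nonpositive if $W_k\ge W_{k^*}$. The entries of $h$ and $b^*$ differ by at most $|y|^{-2}$, which gives (A.9). $\square$

Suppose now that the drift is smooth. Apply Lemma A.1 with $F=\operatorname{span}(\delta)$ to each $V_k$, and let $\mathcal E$ be the event that all the resulting cutoffs equal one. It has high probability. Note that $|y|^2\asymp n$ and $d_{k^*}=\operatorname{dist}(\delta+Ey/|y|^2,EV)$. By (A.4), (A.6) and (A.7), on $\mathcal E$,

$$U\lesssim n\gamma,\qquad\gamma I\lesssim d_{k^*}^2\lesssim\gamma(1+I),\qquad|b^*|^2\lesssim(1+I)/n. \tag{A.10}$$

The bounds on $d_{k^*}$ and $b^*$ only require the cutoff for $V=V_{k^*}$ to be positive. Combining (A.9) and (A.10) shows that, for $I$ larger than a constant,

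$$W_k\ge W_{k^*}\text{ and }k\ne k^*\quad\Longrightarrow\quad|\operatorname{av}_k(b^*)|\gtrsim I/n\qquad\text{on }\mathcal E. \tag{A.11}$$

*Proof of Theorem 2.1.* Work on $\mathcal E$. Any $b$ admissible in (A.8) has $|b|\ge1/|y_k|$, so (A.4) gives $W_k\gtrsim n\gamma$ for all $k$. Taking $b\in(y_k+V_k)/|y_k|^2$ and using (A.6) and (A.7) gives

$$W_k\lesssim\gamma\,\big\|\langle y,y_k\rangle\delta+Ey_k\big\|_-^2\big/|y_k|^2\lesssim n\gamma(1+I).$$

Hence $\Lambda_n\lesssim1+I$. Conversely, $W_{k^*}\gtrsim n\gamma I$ by (A.10). Lemma A.2 and $|v_1|^2\ge1/2$ give $W_1\le2U\lesssim n\gamma$. Thus $\Lambda_n\gtrsim I$, and $\Lambda_n\ge1$ holds trivially. $\square$

### A.3 Proof of Theorem 2.2

By (A.10), a typical entry of $b^*$ is at most of order $\sqrt I/n$, while (A.11) requires entries of order $I/n$ next to the break. The following lemma shows that every entry behaves like a typical one.

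**Lemma A.3.** *Let the conditions of Theorem 2.2 hold with $I\ge1$. Let $\chi$ be the cutoff of Lemma A.1 for $F=\operatorname{span}(\delta)$ and $V$, and put $\tilde b=\chi b^*$. Then, for $a\in\mathbb R^n$, $t>0$ and a constant $c>0$,*

$$P\big(|\langle a,\tilde b-\mathbb E\tilde b\rangle|>t\big)\le2\exp\Big(-\frac{c\,n^2t^2}{I|a|^2}\Big). \tag{A.12}$$

*Moreover,*

$$\max_i|\mathbb E\tilde b_i|\lesssim\sqrt I/n. \tag{A.13}$$

*Proof.* On $\{\chi>0\}$, let $G^+$ be the inverse of $\Pi_VE^*E\Pi_V$ on $V$, extended by zero to $V^\perp$. Let $Q=\mathrm{Id}-EG^+E^*$, the projection onto $(EV)^\perp$. Observe that

$$\Pi_VE^*\xi=0,\qquad\Pi_VE^*EG^+a=\Pi_Va,\qquad\|EG^+a\|^2=\langle a,G^+a\rangle .$$

Therefore (A.4), (A.5) and (A.10) give

$$\|G^+\|\lesssim\frac1{n\gamma},\qquad\|EG^+a\|_+\lesssim\frac{|a|}{\sqrt n},\qquad\|\xi\|_+\lesssim\gamma\sqrt I,\qquad|b^*|\lesssim\sqrt{I/n}. \tag{A.14}$$

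*Fluctuations.* Let a dot denote differentiation with respect to $z$ along a unit vector of $\ell^2$. By (A.2) and the Cauchy–Schwarz inequality, $|\langle x,\dot Eb\rangle|\le\sqrt K\|x\|_C|b|$. Since $\dot b^*\in V$, differentiating $\Pi_VE^*(\delta+Eb^*)=0$ yields

$$\dot b^*=-G^+\big(\dot E^*\xi+E^*\dot Eb^*\big),\qquad\dot\xi=Q\dot Eb^*-EG^+\dot E^*\xi. \tag{A.15}$$

By (A.14),

$$|\langle a,\dot b^*\rangle|\lesssim\|\xi\|_+|G^+a|+\|EG^+a\|_+|b^*|\lesssim|a|\sqrt I/n .$$

The term $|\dot\chi\,\langle a,b^*\rangle|$ obeys the same bound. The function $\langle a,\tilde b\rangle$ is continuous along lines and vanishes where $\chi$ does. It is therefore Lipschitz along $\ell^2$ with constant $\lesssim|a|\sqrt I/n$. A function of a standard Gaussian sequence that is $L$-Lipschitz along $\ell^2$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$; see Section 4.5 of Bogachev (1998). This proves (A.12).

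*Means.* Since $E^*\xi\in V^\perp$, the numbers $\langle\varepsilon_i+\eta_i,\xi\rangle$ are constant on each side of $k^*$. Each equals its average over that side, which has the form $\langle Ea,\xi\rangle$ with $|a|\lesssim n^{-1/2}$. By (A.7), (A.14) and the smoothness of the drift,

$$|\langle\varepsilon_i,\xi\rangle|\lesssim\gamma\sqrt I\qquad\text{on }\{\chi>0\}. \tag{A.16}$$

Let $\Gamma_{ij}(x,x')=\sum_l\langle\psi_{il},x\rangle\langle\psi_{jl},x'\rangle$ be the covariance form in Assumption 2.2. Define $T_{ij}=\sum_l\langle\psi_{il},Q\psi_{jl}\rangle$ on $\{\chi>0\}$ and $T_{ij}=0$ elsewhere.

Apply the Gaussian identity $\mathbb E[z_lg]=\mathbb E[\partial_lg]$ to $g=\chi\langle\psi_{il},\xi\rangle$ and sum over $l$. The sums converge because $\sum_l\|\psi_{il}\|^2<\infty$ and $\xi$, $b^*$ and $EG^+$ are bounded on $\{\chi>0\}$. With $e_j$ the $j$th unit vector, (A.15) gives

$$\mathbb E[\chi\langle\varepsilon_i,\xi\rangle]=\mathbb E\sum_jT_{ij}\tilde b_j-\mathbb E\Big[\chi\sum_j\Gamma_{ij}(EG^+e_j,\xi)\Big]+\mathbb E\sum_l(\partial_l\chi)\langle\psi_{il},\xi\rangle .$$

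The second term on the right is $\lesssim\gamma\sqrt{I/n}$ in absolute value, by Assumption 2.2 and (A.14). So is the third, because $\sum_l(\partial_l\chi)^2\lesssim1/n$. In view of (A.16),

$$\max_i\Big|\mathbb E\sum_jT_{ij}\tilde b_j\Big|\lesssim\gamma\sqrt I. \tag{A.17}$$

Let $t_Q=\operatorname{tr}(QCQ)$ on $\{\chi>0\}$ and $t_Q=0$ elsewhere. If $(q_s)$ is an orthonormal basis of the range of $Q$, then $T_{ij}=\sum_s\Gamma_{ij}(q_s,q_s)$. Assumptions 2.1(c) and 2.2 thus show that $T$ is symmetric with

$$T\succeq t_Q\,\mathrm{Id},\qquad|T_{ij}|\le t_Q\,\omega_{|i-j|}. \tag{A.18}$$

On $\{\chi>0\}$, the kernel of $Q$ has dimension less than $n$, so $t_Q\ge\tau_n=n\gamma$. By (A.6) and (A.1),

$$t_Q=\sum_j\lambda_j\|Q\phi_j\|^2\lesssim\gamma\sum_j\frac{\lambda_j}{\lambda_j+\gamma}\lesssim n\gamma .$$

By (A.12), $\mathbb E|\tilde b_j-\mathbb E\tilde b_j|\lesssim\sqrt I/n$. Replacing $\tilde b_j$ by its mean in (A.17) therefore costs at most a multiple of $\gamma\sqrt I$, so that

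$$\max_i\Big|\sum_j\mathbb E[T_{ij}]\,\mathbb E[\tilde b_j]\Big|\lesssim\gamma\sqrt I .$$

By (A.18), the deterministic matrix $\mathbb E[T]/\mathbb E[t_Q]$ satisfies the conditions of Lemma B.2. Since $\mathbb E[t_Q]\ge n\gamma/2$, (A.13) follows. $\square$

*Proof of Theorem 2.2.* On $\mathcal E$ one has $\tilde b=b^*$. If $c_0$ is large enough, (A.11) and (A.13) show that $\hat k_n=k\ne k^*$ implies

$$|\operatorname{av}_k(\tilde b-\mathbb E\tilde b)|\gtrsim I/n\qquad\text{on }\mathcal E .$$

Apply (A.12) with $a$ the indicator of $J_k$ divided by $|k-k^*|$. The last event then has probability at most $2\exp(-c'|k-k^*|I)$ for a constant $c'>0$. Summing over $|k-k^*|\ge\ell$ and adding the probability that $\mathcal E$ fails completes the proof. $\square$

### A.4 Proof of Theorem 2.3 and Corollary 2.1

*Proof of Theorem 2.3.* (a) The Gaussian laws $P_k$ and $P_{k+1}$ differ by a shift of $\delta$ in the observation $X_{k+1}$. By Assumption 2.1(c), the squared Cameron–Martin norm of this shift is

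$$\sup_{x_1,\dots,x_n}\frac{\langle x_{k+1},\delta\rangle^2}{\operatorname{Var}\sum_i\langle x_i,\varepsilon_i\rangle}\le\|C^{-1/2}\delta\|^2 .$$

The Neyman–Pearson lemma gives (2.3).

(b) Let the errors be independent $N(0,C')$, where $C'$ has eigenfunctions $\phi_j$ and eigenvalue $\lambda_{4^s}$ for all $4^s\le j<4^{s+1}$. Then $C'$ lies between $C$ and a multiple of $C$, so both assumptions hold.

Choose $s$ with $n\le4^s<4n$, and put $\lambda=\lambda_{4^s}\asymp\gamma$ and $N=3\cdot4^s-1$. Decompose $H=H_1\oplus H_2\oplus H_3$ as follows. The space $H_2$ is an $N$-dimensional subspace of $\operatorname{span}(\phi_j\colon4^s\le j<4^{s+1})$ orthogonal to $\delta$, and $H_1\oplus H_2=\operatorname{span}(\phi_j\colon j<4^{s+1})$. The three components of the errors are independent. As $I$ is bounded, the components of $\delta$ satisfy

$$\langle\delta^{(1)},C'^{-1}\delta^{(1)}\rangle=O(1),\qquad\|\delta^{(3)}\|^2=O(\lambda).$$

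Write $\delta^{(3)}=\|\delta^{(3)}\|u$ with a unit vector $u\in H_3$, and set

$$x_i=\lambda^{-1/2}\big(\langle\varepsilon_i,u\rangle+\|\delta^{(3)}\|\mathbb 1\{i>k\}\big).$$

Define $x'$ in the same way with $k+1$ in place of $k$. Then $|x|=O_P(\sqrt n)$ and $|x-x'|=O(1)$.

Under $P_k$, the components of the data in $H_2\oplus\operatorname{span}(u)$ have Gram matrix $\lambda(S+xx^\top)$. Here $S$ is a standard $n\times n$ Wishart matrix with $N$ degrees of freedom, independent of $x$. Under $P_{k+1}$, $x$ is replaced by $x'$.

Reveal this Gram matrix, the $H_1$ components of the data and the $H_3$ components of the errors. Together they determine all $\langle X_i,X_j\rangle$. The likelihood ratio of $P_{k+1}$ to $P_k$ in this experiment is a product $L_1L_2$. The factor $L_1$ belongs to a Gaussian shift of bounded size in $H_1$, so $\log L_1=O_P(1)$.

The Wishart density is proportional to $(\det S)^\nu e^{-\operatorname{tr}(S)/2}$ with $\nu=(N-n-1)/2\asymp n$. The matrix $S+xx^\top-x'x'^\top$ is positive definite exactly when its determinant is positive. Hence, under $P_k$,

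$$L_2=(1+Y)_+^\nu\,e^{(|x'|^2-|x|^2)/2},\qquad Y=(x+x')^\top S^{-1}(x-x')-D,$$

where

$$0\le D=(x^\top S^{-1}x)(x'^\top S^{-1}x')-(x^\top S^{-1}x')^2\le(x^\top S^{-1}x)\,(x-x')^\top S^{-1}(x-x').$$

The inverse Wishart moments are $\mathbb E[S^{-1}]=\mathrm{Id}/(2\nu)$ and $\operatorname{Var}(a^\top S^{-1}a')=O(|a|^2|a'|^2n^{-3})$; see von Rosen (1988). Therefore $D=O_P(1/n)$ and

$$Y=\frac{|x|^2-|x'|^2}{2\nu}+O_P(1/n)=O_P(n^{-1/2}).$$

Expanding $\nu\log(1+Y)$ gives $\log L_2=O_P(1)$. If $P_k(\tilde k_n=k)\to1$ along a subsequence, then

$$P_{k+1}(\tilde k_n=k)\ge\mathbb E_k\big[L_1L_2\mathbb 1\{\tilde k_n=k\}\big]$$

stays bounded away from zero along it. This proves the claim. $\square$

Corollary 2.1 follows from Theorems 2.2 and 2.3(a), because $I_n(\delta)\to\infty$ exactly when $\delta\notin H_C$.

### A.5 Proof of Theorem 2.4

In the next lemma, $E$ and $\delta$ are held fixed while $k^*$ varies. The quantity $U$ is accordingly written as $U(k^*)$.

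**Lemma A.4.** *Suppose that $\operatorname{dist}(Eb,\operatorname{span}(\delta))\ge\sigma|b|$ for all $b$, where $\sigma>0$, and that $R=\min_{b\perp\mathbf 1}\|\delta+Eb\|>0$. For any $\bar U\ge\sigma^2$,*

$$\#\big\{k^*\in[\theta n,(1-\theta)n]\colon U(k^*)\le\bar U,\ \hat k_n\ne k^*\big\}\lesssim\frac{\bar U^3\log^2n}{\sigma^4R^2}.$$

*Proof.* It may be assumed that $R^2\ge12\bar U/(\theta n)$, since otherwise the right-hand side is $\gtrsim n$.

Let $\beta\perp\mathbf 1$ attain $R$. It does not depend on $k^*$, and $|\beta|\le R/\sigma$. Let $G_0^+$ be the inverse of the compression of $E^*E$ to $\mathbf 1^\perp$, extended by $G_0^+\mathbf 1=0$. Then $\|G_0^+\|\le\sigma^{-2}$.

For $b\perp\mathbf 1$ one has $\|\delta+Eb\|^2=R^2+\|E(b-\beta)\|^2$. The constrained minimizer in (A.8) therefore satisfies, for some $t\in\mathbb R$,

$$b^*=\beta+tG_0^+y,\qquad d_{k^*}^2=R^2+t^2\langle y,G_0^+y\rangle .$$

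If $U(k^*)\le\bar U$, then taking $a\in y+V$ shows that

$$\langle y,G_0^+y\rangle=\max_{0\ne a\perp\mathbf 1}\frac{\langle y,a\rangle^2}{\|Ea\|^2}\ge\frac{|y|^2}{\bar U}\ge\frac{\theta n}{2\bar U}.$$

For all such dates, $|b_i^*|\le d_{k^*}w_i$, where

$$w_i=\frac{|\beta_i|}R+\Big(\frac{2\bar U}{\theta n}\Big)^{1/2}\max_k|(G_0^+y_k)_i| .$$

The vector $w$ does not depend on $k^*$. Its norm is bounded by the Rademacher–Menshov argument. Each interval $(k,n]$ is a disjoint union of at most $m=1+\log_2n$ dyadic intervals counted from the right end. The lengths of all these dyadic intervals add up to at most $mn$. Hence

$$\sum_i\max_k(G_0^+y_k)_i^2\le m\sum_{J\text{ dyadic}}|G_0^+\mathbb 1_J|^2\le m^2n\sigma^{-4},$$

and so $|w|^2\lesssim\bar U\sigma^{-4}\log^2n$.

Now $3|y|^{-2}\le6/(\theta n)\le d_{k^*}^2/(2\bar U)$. At each date being counted, (A.9) thus gives

$$\max_{k\ne k^*}\operatorname{av}_k(w)\ge\frac{d_{k^*}}{4\bar U}\ge\frac R{4\bar U}.$$

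The Hardy–Littlewood maximal inequality states that $\sum_{k^*}(\max_k\operatorname{av}_k(w))^2\lesssim|w|^2$. The number of these dates is therefore $\lesssim|w|^2\bar U^2/R^2$. $\square$

*Proof of Theorem 2.4.* (a) It may be assumed that $I$ is large. By (A.10), $\mathcal E$ is contained in an event $\mathcal E'=\{|b^*|^2\le cI/n\}$. The vector $b^*\mathbb 1_{\mathcal E'}$ is exchangeable on each side of $k^*$, so its entries have second moments $\lesssim I/n^2$. On each side, its averages over $J_k$ form a reverse martingale in $|k-k^*|$. By Doob's inequality, the probability that one of these averages is $\gtrsim I/n$ in absolute value is $\lesssim1/I$. The claim follows from (A.11).

(b) Condition on $(\eta_i)$, and apply Lemma A.1 with $F=\operatorname{span}(\delta)$ to all spaces $\{\mathbf 1,y_{k^*},y_k\}^\perp$. With high probability all cutoffs equal one, and this is assumed below. By (A.4), Lemma A.4 may be used with $\sigma^2\asymp n\gamma$.

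To bound $R$, let $u=(C+\gamma)^{-1}\delta/\sqrt I$, so that $\|u\|_+=1$. Put $B_1=1+n^{-1}\sum_i\langle u,\eta_i\rangle^2$. With $\beta$ as in the preceding proof, (A.3) gives

$$\sqrt I=\langle u,\delta+E\beta\rangle-\langle u,E\beta\rangle\lesssim R/\sqrt\gamma+\sqrt{nB_1}\,|\beta|\lesssim R\sqrt{B_1/\gamma}.$$

Thus $R^2\gtrsim\gamma I/B_1$. By (2.4), $\mathbb E[B_1]\lesssim1$.

To bound $U(k^*)$, write $\eta_J=\sum_{i\in J}\eta_i$. Minkowski's inequality, (2.4) and (A.1) give

$$\big(\mathbb E\|\eta_J\|_-^p\big)^{2/p}\le2Kn\,\#J .$$

In particular, $\mathbb E[B]\lesssim1$. Consider the maximum of $\|\eta_J\|_-$ over intervals with one fixed endpoint and length at most $2^s$. By dyadic decomposition and $p>2$, its $L^p$ norm is

$$\lesssim\sqrt n\sum_{t=0}^s2^{(s-t)/p}2^{t/2}\lesssim\sqrt{n2^s}.$$

Let $B_2(k^*)$ be the maximum of $\|\eta_J\|_-^2/(n\,\#J)$ over intervals $J=(j,j']$ with $j$ or $j'$ in $\{0,k^*,n\}$. Summing over the scales $s$, as in Lemma B.1 of the supplement to Aue et al. (2018), gives $\mathbb E[B_2(k^*)^{p/2}]\lesssim\log n$. Each $v_k$ is a linear combination of the indicators of two disjoint intervals of this kind. By (A.3) and (A.6),

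$$U(k^*)\lesssim n\gamma B\big(1+B_2(k^*)\big).$$

Fix $\varrho\in(2/p,1)$ and let $\bar U=n\gamma\log^\varrho n$. Then $P(U(k^*)>\bar U)\to0$ uniformly in $k^*$. By Lemma A.4, the number of remaining dates at which the estimator fails is $\lesssim nB_1(\log n)^{2+3\varrho}/I$. The expectation of this bound is $o(n)$, because $I\ge\log^5n$. $\square$

### A.6 Proof of Theorem 2.5

Let $a_k=A^\top(e_{k+1}-e_k)$, and put $\delta_k=0$ for $k\notin\mathcal B$. The $a_k$ are linearly independent, $|a_k|\le\varsigma$, and $X_{k+1}-X_k=\delta_k+Za_k$.

Apply Lemma A.1 with $M=0$ and $F=\operatorname{span}(\delta_k\colon k\in\mathcal B)$ to each of the spaces

$$V^{(k)}=\operatorname{span}(a_j\colon j\notin\mathcal B,\ j\ne k).$$

Their dimensions are at least $2n/3-2\ge n/2$, so all cutoffs equal one with high probability. For $k\notin\mathcal B$, (A.6) and (A.3) then give

$$d_k\le\operatorname{dist}(Za_k,ZV^{(k)})\lesssim\sqrt\gamma\,\|Za_k\|_-\lesssim\varsigma\sqrt{n\gamma}.$$

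For $k\in\mathcal B$, one has $d_k=\|f+Zb\|$ for some $b\in\mathbb R^n$ and some $f\in\delta_k+\operatorname{span}(\delta_j\colon j\ne k)\subset F$. By (A.7),

$$d_k^2\gtrsim\gamma\|f\|_-^2\ge\gamma I_n^{\mathcal B}.\qquad\square$$

## B Technical lemmas

**Lemma B.1.** *Let $z$ be as in Assumption 2.1(a). Let $L_u$, $u\in\mathbb R^m$, be Hilbert–Schmidt operators from $\ell^2$ to a Hilbert space, linear in $u$, with $\|L_u\|\le\kappa$ and $\|L_u\|_{\rm HS}\le\sqrt Ks$ for $|u|=1$. There is $c_3$, depending only on $K$, such that with probability at least $1-2e^{-m}$,*

$$\max_{|u|=1}\|L_uz\|\le2\big(\sqrt Ks+c_3\kappa\sqrt m\big).$$

*If also $\|L_u\|_{\rm HS}\ge s\ge4c_3\kappa\sqrt m$ for $|u|=1$, then $\min_{|u|=1}\|L_uz\|\ge s/2$ on the same event.*

*Proof.* Theorem 2.1 of Rudelson and Vershynin (2013) states that, for a matrix $L$ and a constant $c>0$ depending only on $K$,

$$P\big(\big|\,\|Lz\|-\|L\|_{\rm HS}\big|>t\big)\le2\exp\big(-ct^2/\|L\|^2\big).$$

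It extends to Hilbert–Schmidt operators by truncation.

Take an $\epsilon$-net of the unit sphere with $\epsilon=1/(16\sqrt K)$ and at most $(3/\epsilon)^m$ points. With the stated probability, the deviation is at most $c_3\kappa\sqrt m$ at every point of the net. The maximum over the sphere is at most twice the maximum over the net, which proves the first claim. Under the additional condition, the minimum is at least $3s/4-\epsilon\cdot\tfrac52\sqrt Ks\ge s/2$. $\square$

The last lemma is a finite version of Wiener's lemma. The commutator argument is that of Sjöstrand (1995).

**Lemma B.2.** *Let $T$ be a symmetric $n\times n$ matrix with $T\succeq\mathrm{Id}$ and $|T_{ij}|\le\omega_{|i-j|}$, where $(\omega_l)$ is summable. Then*

$$\max_i|x_i|\le c\max_i|(Tx)_i|,\qquad x\in\mathbb R^n,$$

*with $c$ depending only on $(\omega_l)$.*

*Proof.* Choose an even $L$ such that $\sum_{l\in\mathbb Z}\omega_{|l|}\min\{1,|l|/L\}\le1/8$. For $s\in\mathbb Z$, let $D_s$ be the diagonal matrix with entries $(1-|i-s|/L)_+$, and put $m=\max_s|D_sx|$.

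The restriction of $x$ to any interval $[s-L/2,s+L/2]$ has norm at most $2m$. The $l$th diagonal of $TD_s-D_sT$ has entries bounded by $\omega_{|l|}\min\{1,|l|/L\}$, and it acts only on coordinates covered by four such intervals. Hence $|(TD_s-D_sT)x|\le4m/8$, and

$$|D_sx|\le|TD_sx|\le\sqrt{2L}\,\max_i|(Tx)_i|+m/2 .$$

Maximizing over $s$ and using $\max_i|x_i|\le m$ completes the proof. $\square$

## References

[1] Ahn, J., Lee, M.H. & Y.J. Yoon (2012). Clustering high dimension, low sample size data using the maximal data piling distance. *Statistica Sinica* **22**, 443–464.

[2] Ahn, J. & J.S. Marron (2010). The maximal data piling direction for discrimination. *Biometrika* **97**, 254–259.

[3] Aston, J.A.D. & C. Kirch (2012). Detecting and estimating changes in dependent functional data. *Journal of Multivariate Analysis* **109**, 204–220.

[4] Aue, A., Gabrys, R., Horváth, L. & P. Kokoszka (2009). Estimation of a change-point in the mean function of functional data. *Journal of Multivariate Analysis* **100**, 2254–2269.

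[5] Aue, A., Rice, G. & O. Sönmez (2018). Detecting and dating structural breaks in functional data without dimension reduction. *Journal of the Royal Statistical Society, Series B* **80**, 509–529, with online supplement.

[6] Bartlett, P.L., Long, P.M., Lugosi, G. & A. Tsigler (2020). Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences* **117**, 30063–30070.

[7] Berkes, I., Gabrys, R., Horváth, L. & P. Kokoszka (2009). Detecting changes in the mean of functional observations. *Journal of the Royal Statistical Society, Series B* **71**, 927–946.

[8] Berrendero, J.R., Cuevas, A. & J.L. Torrecilla (2018). On the use of reproducing kernel Hilbert spaces in functional classification. *Journal of the American Statistical Association* **113**, 1210–1218.

[9] Bogachev, V.I. (1998). *Gaussian Measures*. American Mathematical Society, Providence.

[10] Boniece, B.C., Horváth, L. & L. Trapani (2023). On changepoint detection in functional data using empirical energy distance. arXiv:2310.04853.

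[11] Delaigle, A. & P. Hall (2012). Achieving near perfect classification for functional data. *Journal of the Royal Statistical Society, Series B* **74**, 267–286.

[12] Hinrichs, A., Krieg, D., Novak, E., Prochno, J. & M. Ullrich (2021). Random sections of ellipsoids and the power of random information. *Transactions of the American Mathematical Society* **374**, 8691–8713.

[13] Kirch, C., Ranošová, H. & M. Wendler (2026). Fully functional weighted testing for abrupt and gradual location changes in functional time series. arXiv:2601.16058.

[14] Kutta, T., Dette, H. & S. Wang (2025). Multiscale change point detection for functional time series. arXiv:2511.06870.

[15] Rudelson, M. & R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* **18**, no. 82.

[16] Sjöstrand, J. (1995). Wiener type algebras of pseudodifferential operators. *Séminaire Équations aux Dérivées Partielles 1994–1995*, École Polytechnique, exposé IV.

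[17] Tsigler, A. & P.L. Bartlett (2023). Benign overfitting in ridge regression. *Journal of Machine Learning Research* **24**, no. 123.

[18] von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics* **15**, 97–109.

[19] Zhao, P. & L. Feng (2026). Adaptive ridge-regularized Hotelling change-point tests for functional data. arXiv:2607.16976.
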